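# Sharp Identification of News Shocks in Linear DSGE Models with Independent Fundamentals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what time series reveal about anticipated (news) shocks in a determinate linear Gaussian DSGE model. The fundamentals, together with the signals about them, are mutually independent but otherwise unrestricted. For known coefficients and observed model variables, we derive the exact identified set. Each fundamental has a capacity, an integer computed from the model that is at most the number of forward-looking equations. The impulse responses to its shocks are generically identified if their number does not exceed the capacity, and are never identified otherwise. Thus $n$ series can identify the responses to as many as $n(n-1)$ shocks. Above capacity, the fundamental's total variance contribution remains identified, and we characterize when the part due to news does. If there are sufficiently few forward-looking equations, the coefficients are generically identified too, given only that number and the lag order. The counting rule extends to models with latent variables under rank conditions.

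JEL CLASSIFICATION: C32, C51, E32

KEY WORDS: DSGE Models, News Shocks, Nonparametric Identification, Partial Identification

## 1 Introduction

Estimated dynamic stochastic general equilibrium (DSGE) models are a main source of evidence on whether news about the future drives business cycles. Schmitt-Grohé and Uribe (2012), hereafter SGU, fit 21 structural shocks to seven series and attribute about 70% of the variance of hours to anticipated shocks. They assume that each fundamental is a first-order autoregression and that news arrives exactly four or eight quarters ahead.

Herbst and Schorfheide (2013) revisit this model with a sequential Monte Carlo sampler that can explore multimodal posteriors. A small change in one prior moves most of the posterior to a mode where the share is about 30%. They also find that the data have trouble separating four-quarter from eight-quarter news about the wage markup. These findings raise a question that a better sampler cannot settle: which conclusions about news could an arbitrarily long sample support without parametric assumptions on shocks and information?

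This paper answers that question for linear Gaussian models whose variables are observed. We keep the usual assumption that different fundamentals, and the signals about them, are independent. We drop all assumptions on their dynamics, on the anticipation horizons, and on the number of shocks.

There are three main results. First, for known coefficients we obtain the identified set in closed form. It obeys a counting rule. Fundamental $i$ has a capacity $d_i$, bounded by the number of forward-looking equations. If at most $d_i$ shocks drive it, their number, horizons, and impulse responses are generically identified. If more do, they never are. The rule applies to each fundamental separately, so the identified shocks can far outnumber the series.

Second, we determine what survives above capacity. The decomposition of variance across fundamentals is always identified. The further split into news and surprises is not, apart from a case that we characterize. This case arises, for example, when a fundamental and its one-step forecast are both observed.

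Third, with sufficiently few forward-looking equations, the coefficients need not be known. They are generically identified up to the order and scale of the equations, without exclusion restrictions. We also extend the counting rule to latent variables under rank conditions.

Our analysis connects several literatures. Komunjer and Ng (2011), Al-Sadoon and Zwiernik (2019), and Kocięcki and Kolasa (2023) study identification of finitely many parameters in rational expectations models. Beaudry and Portier (2006) and Barsky and Sims (2011) extract news from vector autoregressions, which requires invertibility. Leeper, Walker, and Yang (2013) and Blanchard, L'Huillier, and Lorenzoni (2013) explain why foresight and noise undermine that requirement. Chahrour and Jurado (2022) weaken it to recoverability of the shocks, and Plagborg-Møller and Wolf (2022) bound variance shares with external instruments. Our results need neither recoverability nor instruments.

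The closest work is Chahrour and Jurado (2018), who show that news and noise representations are observationally equivalent. Those representations describe the same process for fundamentals and beliefs. We ask when that process is itself determined by the data. Chahrour and Ulbricht (2023) also leave information unrestricted, and characterize the outcomes that incomplete information can generate. We are not aware of an earlier characterization of the identified set or of the counting rule.

Several of our tools are familiar. Replacing expectations by realizations goes back to McCallum (1976). Hansen, Roberds, and Sargent (1991) study present-value restrictions on impulse responses, and Lippi and Reichlin (1994) study responses that share a spectrum. Our argument for unknown coefficients uses differences between spectra, as in the source-separation method of Belouchrani, Abed-Meraim, Cardoso, and Moulines (1997).

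Section 2 sets up the problem, and Section 3 gives an algorithm that extracts what the data know about news. Section 4 states the theorems, Section 5 applies them, and Section 6 concludes. Proofs are in the Appendix.

## 2 News Shocks in Linear DSGE Models

Let $y_t\in\mathbb R^n$ be observed and let $x_t\in\mathbb R^n$ collect the fundamentals. The model is

$$F\,\mathbb E_t y_{t+1}+\sum_{j=0}^pB_jy_{t-j}=x_t. \tag{1}$$

We call $r=\operatorname{rank}F$ the number of forward-looking equations. Some fundamentals may be zero. A constant loading matrix of full column rank can therefore be removed by recombining the equations. Write $\Gamma(z)=F+\sum_{j=0}^pB_jz^{j+1}$.

**Assumption 1** *$\Gamma(z)=(zI-J)\Theta(z)$, where the real matrix $J$ has spectral radius less than one and the real polynomial matrix $\Theta(z)$ is nonsingular for $|z|\le1$.*

This is the usual determinacy condition in factorized form; see Onatski (2006). The vector $u_t=\Theta(L)y_t$ solves $u_t=x_t+J\mathbb E_tu_{t+1}$, so the unique stationary solution is

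$$\Theta(L)y_t=\sum_{k\ge0}J^k\,\mathbb E_tx_{t+k}. \tag{2}$$

Fundamental $i$ is driven by a finite but unknown number $q_i$ of shocks:

$$x_{it}=\sum_{h\ge0}A_{i,h}\,\epsilon_{i,t-h},\qquad \epsilon_{it}\sim iid\,N(0,I_{q_i}). \tag{3}$$

The processes $\epsilon_1,\dots,\epsilon_n$ are independent, and agents observe their histories. The matrix $A_i$ with rows $A_{i,h}$ has arbitrary square-summable columns. By the Wold decomposition, (3) also covers agents who see $x_{it}$ and finitely many noisy signals about it, if these are jointly Gaussian, stationary, and purely nondeterministic.

We write $a\in A_i$ for a column of $A_i$ and identify it with the series $a(z)=\sum_ha_hz^h$. The space of series with real square-summable coefficients is $H^2$.

Rotating $\epsilon_{it}$ has no economic content, so the object of interest is

$$K_i=A_iA_i'.$$

Its $(h,k)$ entry is the covariance between the date-$t$ revisions of the forecasts of $x_{i,t+h}$ and $x_{i,t+k}$. We call $(K_1,\dots,K_n)$ the *information structure*. Redundant shocks are dropped, so that $q_i=\operatorname{rank}K_i$.

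There is one rotation, unique up to order and signs, under which the shocks first move $x_i$ at distinct horizons. These are the *anticipation horizons*. A shock with horizon zero is the *surprise*, and its impulse response is $K_i(\cdot,0)/\sqrt{K_i(0,0)}$. The other shocks are *news*. This reproduces the definitions in SGU, and it shows that $K_i$ determines all horizons, impulse responses, and variance contributions.

Two structures are *observationally equivalent* if they imply the same distribution for $\{y_t\}$. A quantity is *identified* if it has the same value in every structure equivalent to the true one. The alternatives may have any number of shocks. Identification concerns impulse responses, not realized shocks.

Given $q_1,\dots,q_n$, a property is *generic* if it holds on an open dense set of $(A_1,\dots,A_n)$ and for Lebesgue-almost all moving averages of each sufficiently large order.

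## 3 An Algorithm for Recovering News

### 3.1 Revealed and Hidden Shocks

Replace the expectation in (1) by its realization. This gives the observable residual

$$w_t=\Gamma(L)y_t=x_{t-1}+F(y_t-\mathbb E_{t-1}y_t).$$

Let $e_i$ be the $i$th coordinate vector. Because $F=-J\Theta(0)$, equation (2) shows that the response of $w$ to a shock $a\in A_i$ is

$$W_a(z)=z\,a(z)\,e_i-P_ia,\qquad P_ia=\sum_{k\ge0}J^{k+1}e_i\,a_k. \tag{4}$$

Let $G_i$ be the map $P_i$ with its $i$th row deleted. Up to sign, $G_ia$ lists the forecast errors that the shock causes in the other equations. We call a response *hidden* if $G_ia=0$.

Let $\mu_i(z)$ be the monic polynomial of least degree with $\mu_i(J)e_i=0$. The *capacity* of fundamental $i$ is

$$d_i=\operatorname{rank}G_i=\operatorname{rank}\,[e_i,Je_i,\dots,J^{n-1}e_i]-1=\deg\mu_i-1. \tag{5}$$

It satisfies $d_i\le\min(r,n-1)$.

### 3.2 The Basic Algorithm

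Let $S(z)$, $|z|=1$, be the spectral density of $w$, normalized so that its $h$th Fourier coefficient is $\operatorname{Cov}(w_{t+h},w_t)$. For $K=\sum_aaa'$ put $\mathcal S_i(K)=\sum_aW_aW_a^*$, where $*$ is the conjugate transpose. This does not depend on how $K$ is factored, and $S=\sum_i\mathcal S_i(K_i)$.

**Algorithm 1 (Recovery of News)**

1. **Cross-covariances.** *For each $i$, form the matrix*
$$C_i(h,j)=-\operatorname{Cov}(w_{i,t+h+1},w_{jt}),\qquad h\ge0,\ j\ne i.$$
2. **Projection.** *With $+$ denoting the Moore–Penrose inverse, compute*
$$\Sigma_i=G_iC_i,\qquad K_i^0=C_i\Sigma_i^+C_i'.$$
3. **Remainder.** *Compute $S-\sum_i\mathcal S_i(K_i^0)$ and call its diagonal entries $g_1,\dots,g_n$.*

### 3.3 Further Discussion

Under independence, today's residual in equation $j$ can predict later residuals in equation $i$ only through a forecast error caused by information about $x_i$. Step 1 measures this effect and yields $C_i=K_iG_i'$. Forecast errors are themselves present values of forecast revisions. Step 2 can therefore recover their covariance matrix $\Sigma_i$, although the part of the errors due to fundamental $i$ is never observed. Step 3 finds the variance that is left for hidden shocks. If none is left, there are no hidden shocks.

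Independence cannot simply be dropped. Without it, one could delay every response of $y$ by two periods and define $x$ by (1). The resulting economy would be observationally equivalent, and no shock would move any fundamental on impact.

## 4 Theoretical Properties

Assumption 1 is maintained in Theorems 1 to 4. The first three treat the coefficients as known.

**Theorem 1** *[Identified Set]*

*(i) Two information structures are observationally equivalent if and only if Algorithm 1 returns the same $(K_i^0,g_i)$ for every $i$.*

*(ii) The structures equivalent to a given one are exactly those of the form*
$$K_i=K_i^0+\sum_\omega a_\omega a_\omega',\qquad a_\omega(z)=\frac{\omega(z)-\omega(0)}z. \tag{6}$$
*Here, separately for each $i$, $\omega$ ranges over any finite family in $\mu_iH^2$ with $\sum_\omega|\omega|^2=g_i$ almost everywhere on the unit circle.*

*(iii) The spectral density of the part of $y$ driven by fundamental $i$ is always identified. It equals $\Gamma^{-1}[\mathcal S_i(K_i^0)+g_ie_ie_i'](\Gamma^{-1})^*$.*

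*(iv) A centered stationary Gaussian process with a spectral density is generated by (1) under some information structure if and only if: each $C_i$ is square summable; each $\Sigma_i$ is symmetric and positive semidefinite; the remainder in Step 3 is diagonal; and each $g_i$ is either zero or nonnegative with integrable logarithm.*

Part (iv) lists all testable implications of the model. Applied at each parameter value, it gives the sharp identified set for the coefficients in any parametric family that satisfies Assumption 1.

**Theorem 2** *[Counting Rule] The following are equivalent: $K_i$ is identified; $g_i=0$; and $\operatorname{rank}(G_iA_i)=q_i$. Consequently:*

*(i) If $q_i\le d_i$, then $K_i$ is generically identified.*

*(ii) If $q_i>d_i$, then $K_i$ is never identified, and the identified set contains structures with arbitrarily long anticipation horizons.*

For almost every $J$, all capacities equal $n-1$. The data can then identify the responses to $n(n-1)$ shocks. Because $g_i$ is identified, the data also reveal whether identification holds. When it fails, it fails gradually: by (6), the positive semidefinite matrix $K_i-K_i^0$ has trace at most the average of $g_i$ over the circle.

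Algorithm 1 also gives an estimator that needs no optimization or simulation. Use sample covariances from $T$ residuals in Step 1, with divisor $T$. In Step 2, symmetrize the estimate of $\Sigma_i$ and keep its $q_i$ largest eigenvalues.

**Corollary 1** *Suppose that all impulse responses are absolutely summable, $K_i$ is identified, and $q_i$ is known. Then each entry of $K_i$ is estimated with error $O_p(T^{-1/2})$.*

A variance share might be identified even when $K_i$ is not. The next theorem says when this happens.

**Theorem 3** *[News Share] Suppose that $(\Gamma^{-1})_{ji}\not\equiv0$, so that $y_j$ responds to $x_i$ under perfect foresight. The variance of $y_j$ due to news about $x_i$ is identified if and only if $K_i$ is identified or $z^2$ divides $\mu_i(z)$. Otherwise its identified set contains a nondegenerate interval. If $d_i=0<q_i$, news can account for any fraction in $[0,1]$ of the variance due to $x_i$.*

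The exception requires a nontrivial Jordan block of $J$ at zero. It occurs if the system contains the equations $y_{1t}=x_{1t}$ and $y_{2t}=\mathbb E_ty_{1,t+1}+x_{2t}$. Indeed, every hidden response of $x_1$ then has $a_0=0$ and $P_1a=0$, so $z^2$ divides $\mu_1$ by Lemma 1 in the Appendix. Thus a one-step forecast of an observed fundamental identifies its news share for any number of shocks. This remains true if the forecast is measured with an independent, serially correlated error.

We now let the coefficients be unknown. Let $\mathcal C$ be the column space of $F$, which is also that of $J$.

**Assumption 2** *(i) Any $n-r$ coordinate vectors are linearly independent modulo $\mathcal C$. (ii) For each $i$, the vectors $Je_i,\dots,J^re_i$ span $\mathcal C$. (iii) Each row of $\Gamma(z)$ has degree $p+1$, and its entries have no common zero.*

For $1\le r\le n-2$, this holds on an open dense set of the models satisfying Assumption 1 with given $p$ and $r$. It implies $d_i=r$ for all $i$.

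**Theorem 4** *[Unknown Coefficients] Suppose that Assumption 2 holds, $r\ge1$, and all $q_i\ge1$. Let $\bar q=\min(r,\max_iq_i)$, and suppose that*
$$n\ge2r+2-\bar q. \tag{7}$$
*Then the following holds for generic information structures. Take any other model (1) that satisfies Assumption 1 and has at most $p$ lags and at most $r$ forward-looking equations. If it generates the same distribution of $\{y_t\}$ under some information structure, it has the same coefficients, up to reordering and rescaling the equations. After this normalization it also has the same $K_i$ for every $i$ with $q_i\le r$.*

With $r=q_i=n-2$, the data determine all coefficients and the responses to $n(n-2)$ shocks. Condition (7) is sufficient; we do not claim that it is necessary.

Finally, we allow latent variables and return to known coefficients. Following Sims (2002), write the stationary solution for $m$ observables as

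$$y_t=\Phi(L)x_t+\Psi(L)\xi_t,\qquad \xi_t=\sum_{k\ge1}\Lambda^{k-1}Q\,\mathbb E_tx_{t+k}. \tag{8}$$

Here $r$ denotes the dimension of $\xi_t$, the matrix $\Lambda$ has spectral radius less than one, and $\Phi,\Psi$ are rational without poles in the closed unit disc. Define

$$\bar G_ia=\sum_{k\ge0}\Lambda^kQe_i\,a_k,\qquad N(z)=\Psi(z)(zI-\Lambda)^{-1},\qquad M(z)=\Phi(z)+N(z)Q.$$

**Assumption 3** *One of the following holds.*

*(a) $\Psi(z)$ has rank $r$ for some $z$, and there is a rational row vector $b(z)$ with $b\Phi=e_i'$ and $b\Psi=0$.*

*(b) $\Psi(z)$ has rank $r$ for all $|z|\le1$, and $M(z)$ has rank $n$ for some $z$. Moreover, at some point of the unit circle, the only real diagonal $D$ with $\Pi\Phi D\Phi^*\Pi=0$ is $D=0$. Here $\Pi$ is the orthogonal projector onto the complement of the range of $\Psi$.*

Case (a) covers a directly measured fundamental, such as productivity. Case (b) does not require any fundamental to be measured. It needs $m\ge n$ and $(m-r)^2\ge n$. Given these inequalities it holds, for example, if $\Psi$ is constant of rank $r$ and $\Phi$ is almost any polynomial of degree one.

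**Theorem 5** *[Latent Variables] Consider (8), and let $f_i$ be the spectral density of $x_i$.*

*(i) Any change in $K_i$ that preserves $f_i$ and $K_i\bar G_i'$ leaves the distribution of the observables unchanged. The matrix $K_i$ is not identified if $\operatorname{rank}(\bar G_iA_i)<q_i$, and in particular if $q_i>r$.*

*(ii) Under Assumption 3, $f_i$ and $K_i\bar G_i'$ are identified. The contribution of fundamental $i$ to the spectrum of $y$ is then identified, and $K_i$ is identified if and only if $\operatorname{rank}(\bar G_iA_i)=q_i$.*

## 5 Applications

### 5.1 A Stylized Present-Value Model

Let $y_{1t}=x_{1t}$ be a dividend, with price
$$y_{2t}=\beta\,\mathbb E_t(y_{1,t+1}+y_{2,t+1})+x_{2t},\qquad 0<\beta<1.$$
Then $G_1a=\beta a(\beta)$, $\mu_1=z(z-\beta)$, and $d_1=1$.

Suppose dividends have a transitory surprise and four-quarter news, with responses $\sigma_0$ and $\sigma_4z^4$, where $\sigma_0,\sigma_4>0$. The surprise does not move the price. News therefore explains all of the price variance due to dividends.

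Put $s^2=\sigma_0^2+\beta^8\sigma_4^2$. A rotation turns the two responses into

$$\frac{\sigma_0^2+\sigma_4^2\beta^4z^4}{s}\qquad\text{and}\qquad\frac{\sigma_0\sigma_4(z^4-\beta^4)}{s}.$$

The second is hidden, because its present value is zero. By Theorem 1, we may multiply it by $z^4$ without changing the distribution of the data. In the new economy, agents hear about dividends up to eight quarters ahead, and the first shock is the surprise. News now explains only the fraction $\sigma_0^2/s^2$.

If $\beta^8\sigma_4^2=7\sigma_0^2/3$, the two economies have news shares of 100% and 30%. Their likelihoods agree in every sample, so their posterior odds always equal their prior odds.

### 5.2 The New Keynesian Model

Let output $c_t$, inflation $\pi_t$, and the interest rate $R_t$ satisfy

$$\begin{aligned}
c_t&=\mathbb E_tc_{t+1}-\tau(R_t-\mathbb E_t\pi_{t+1})+x_{1t},\\
\pi_t&=\beta\,\mathbb E_t\pi_{t+1}+\kappa c_t+x_{2t},\\
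R_t&=\psi\pi_t+x_{3t},
\end{aligned}$$

where $\tau,\kappa>0$, $0<\beta<1$, and $\psi>1$.

**Corollary 2** *The capacities of the demand, markup, and policy disturbances are $1$, $1$, and $2$. If $q_1,q_2\ge1$ and $q_3\ge2$, then $(\tau,\beta,\kappa,\psi)$ is identified within this family for generic information structures. If in addition $q_3=2$, so is $K_3$. If $q_2\ge2$, the variance of inflation due to markup news is never identified.*

A monetary surprise and one forward-guidance shock, both with unrestricted dynamics, are thus generically identified from three series without futures prices. By contrast, when the markup has both surprises and news, any point estimate of their shares relies on further assumptions.

### 5.3 The Schmitt-Grohé and Uribe News Process

SGU's processes are special, so a generic statement does not automatically cover them. Consider

$$x_{it}=\rho x_{i,t-1}+\sum_{k=1}^q\sigma_k\epsilon^k_{t-h_k},\qquad 0=h_1<\dots<h_q,\quad\sigma_k>0,\quad|\rho|<1. \tag{9}$$

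**Corollary 3** *In the setting of Theorem 2, suppose that the nonzero roots of $\mu_i$ are real and positive and that $z^2$ does not divide $\mu_i$. Then (9) is identified among all information structures if and only if $q\le d_i$, for every choice of horizons, variances, and persistence.*

By Theorem 2, horizons of zero, four, and eight quarters cannot be identified nonparametrically with fewer than three forward-looking equations. Frictions that add such equations can raise the capacity. SGU's own model has latent variables, and we have not verified Assumption 3 for it. Our results therefore do not settle the identification of their particular specification.

## 6 Conclusion

In a linear Gaussian DSGE model with independent fundamentals, known coefficients, and observed variables, one integer per fundamental governs how many shocks can be identified. Up to that capacity, parametric assumptions about news are generically unnecessary. Beyond it, the data still determine which fundamentals matter, but not when agents learn about them. A complete characterization for latent-variable models that violate Assumption 3 remains open.

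## Appendix: Proofs

### A.1 Preliminaries

We use two facts about Hardy spaces (Rudin, 1987, Chapter 17). First, a nonzero element of $H^2$ has integrable log modulus on the circle. Second, if $g\ge0$ and $\log g$ are integrable and $g(z)=g(\bar z)$, then $g=|o|^2$ for some $o\in H^2$ without zeros in the open disc.

We also use the following principle. If a continuous polynomial function of $(A_1,\dots,A_n)$ is nonzero at one finite moving average, then it is generically nonzero. Openness is clear, and density follows by restricting it to lines through that point. Its restriction to moving averages of any larger order is a nonzero polynomial, whose zero set is null.

**Lemma 1** *The map $\omega\mapsto a_\omega$ is a bijection from $\mu_iH^2$ onto the kernel of $G_i$, and $W_{a_\omega}=\omega e_i$.*

*Proof.* For $\omega\in H^2$, definition (4) gives
$$\omega(J)e_i=\omega(0)e_i+P_ia_\omega.$$
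This vanishes if and only if $G_ia_\omega=0$ and $\omega(0)=-e_i'P_ia_\omega$. Each hidden $a$ therefore corresponds to exactly one $\omega$ with $\omega(J)e_i=0$, and then $W_a=\omega e_i$.

The roots of $\mu_i$ lie in the open disc. We can thus write $\omega=\mu_i\varphi+\varrho$, with $\varphi\in H^2$ and a polynomial $\varrho$ of degree less than $\deg\mu_i$. By minimality of $\mu_i$, the vector $\omega(J)e_i=\varrho(J)e_i$ vanishes if and only if $\varrho=0$. $\square$

### A.2 Proof of Theorem 1

The forecast error in $w_{i,t+h+1}$ is uncorrelated with $w_t$ for $h\ge0$. Independence across fundamentals and (4) then give

$$\operatorname{Cov}(w_{i,t+h+1},w_t)=\operatorname{Cov}(x_{i,t+h+1},x_{it})\,e_i'-\sum_{a\in A_i}a_h(P_ia)'. \tag{A.1}$$

Deleting entry $i$ shows that $C_i=K_iG_i'$. With $B=G_iA_i$, it follows that $\Sigma_i=BB'$ and
$$K_i^0=A_iB'(BB')^+BA_i'.$$

The matrix $B'(BB')^+B$ is the orthogonal projector onto the complement of $\ker B$. Rotate the shocks to an orthonormal basis adapted to this decomposition. Then $K_i-K_i^0$ is a sum of $aa'$ over $q_i-\operatorname{rank}B$ hidden responses. These are nonzero, because $A_i$ has independent columns.

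By Lemma 1, the hidden responses have the form $a_\omega$, and

$$\mathcal S_i(K_i)=\mathcal S_i(K_i^0)+\Big(\sum_\omega|\omega|^2\Big)e_ie_i'. \tag{A.2}$$

Summing over $i$ shows that the remainder in Step 3 is diagonal, with $g_i=\sum_\omega|\omega|^2$.

The output of the algorithm is a function of $S$, and by (A.2) it determines $S$. Since $\Gamma$ is nonsingular on the circle, $S$ determines the distribution of the Gaussian process $y$, and conversely. This proves (i), and (A.2) gives (iii).

We have shown that every equivalent structure has the form (6). Conversely, any structure of that form satisfies (A.2) by Lemma 1, and so it reproduces $S$. This proves (ii).

The conditions in (iv) are necessary by the above and the first fact in A.1. Now suppose that they hold. The columns of $C_i(\Sigma_i^+)^{1/2}$ are square summable and factor $K_i^0$. If $g_i\ne0$, choose $o$ with $|o|^2=g_i/|\mu_i|^2$, and add the response $a_\omega$ with $\omega=\mu_io$. By Lemma 1, the resulting structure reproduces $S$. $\square$

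### A.3 Proofs of Theorem 2 and Corollary 1

By A.2, $g_i=0$ if and only if $\operatorname{rank}(G_iA_i)=q_i$. In that case (6) forces $K_i=K_i^0$ in every equivalent structure.

If $g_i\ne0$, replace each $\omega$ in (6) by $z^k\omega$. The new structure is equivalent, and its hidden responses $z^{k-1}\omega$ vanish at horizons below $k-1$. The original $K_i-K_i^0$ has a positive diagonal entry, so the structures differ for large $k$. The new one has an anticipation horizon of at least $k-1$.

The rank condition is impossible if $q_i>d_i$. If $q_i\le d_i$, it holds at some finite moving average, because the first $n$ columns of $G_i$ already have rank $d_i$. A nonzero minor of $G_iA_i$ then gives genericity. $\square$

For Corollary 1, note that the autocovariances of $w$ are square summable. The Gaussian fourth-moment formula and the Cauchy–Schwarz inequality bound the variance of each sample covariance by $c/T$, uniformly in the lag $h$. The bias is at most $c(h+1)/T$.

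The columns of $G_i$ decay geometrically, so the estimate of $\Sigma_i$ has error $O_p(T^{-1/2})$. The pseudoinverse truncated to the $q_i$ largest eigenvalues is smooth near a positive semidefinite matrix of rank $q_i$. The result follows from $K_i=C_i\Sigma_i^+C_i'$. $\square$

### A.4 Proof of Theorem 3

Let $\|a\|^2$ be the variance of $y_j$ caused by a shock to $x_i$ with response $a$. It is the average of $|e_j'\Gamma^{-1}W_a|^2$ over the circle, and hence a quadratic form in $a$.

The total contribution of $x_i$ is identified by Theorem 1(iii). It therefore suffices to study the contribution of the surprise,
$$U=\|K_i(\cdot,0)\|^2/K_i(0,0),$$
which is zero if $K_i(0,0)=0$.

If $K_i$ is identified, so is $U$. If $z^2$ divides $\mu_i$, every $a_\omega$ vanishes at horizon zero. Then $K_i(\cdot,0)=K_i^0(\cdot,0)$, and $U$ is again identified.

Suppose that neither condition holds. Choose a nonzero $\omega$ in (6) and write $\omega=z^kb$ with $b_0\ne0$. Zero is at most a simple root of $\mu_i$, so $zb\in\mu_iH^2$. For $|\alpha|\le1/2$ put

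$$u_1=\tfrac12+\alpha z,\qquad u_2=z(\tfrac12-\alpha z),\qquad u_3=z\sqrt{\tfrac12-2\alpha^2}.$$

On the circle, $|u_1|^2+|u_2|^2+|u_3|^2=1$. Replacing $\omega$ by $zbu_1$, $zbu_2$, and $zbu_3$ thus gives an equivalent structure, whose new responses are $bu_1$, $bu_2$, and $bu_3$.

In this structure, $K_i(0,0)$ is positive and does not depend on $\alpha$. The column $K_i(\cdot,0)$ is a fixed sequence plus $(\alpha b_0/2)\,zb$. Hence $U$ is a quadratic polynomial in $\alpha$, with leading coefficient $b_0^2\|zb\|^2/(4K_i(0,0))$.

By Lemma 1, $\|zb\|^2$ is the average of $|(\Gamma^{-1})_{ji}|^2|b|^2$, which is positive. So $U$ ranges over a nondegenerate interval.

Finally, let $d_i=0<q_i$. Then $K_i^0=0$ and $\mu_i$ has degree one. Take a zero-free $o$ with $|o|^2=g_i/|\mu_i|^2$. Set $b=o$ if $\mu_i=z$, and $b=\mu_io$ otherwise. For $\alpha\in[0,1]$, the family $\{\sqrt{1-\alpha}\,zb,\ \sqrt\alpha\,z^2b\}$ is admissible in (6). It assigns the fraction $\alpha$ to news. $\square$

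### A.5 Proof of Theorem 4

We first justify the remark after Assumption 2. Write $J$ as the product of an $n\times r$ and an $r\times n$ matrix. Each requirement is then implied by the nonvanishing of polynomials in these factors and $\Theta$, so it suffices to give an example of each:

- For (i), let $\mathcal C$ be spanned by a Vandermonde matrix with distinct nodes.
- For (ii), let $J$ have $r$ distinct nonzero eigenvalues whose left eigenvectors have no zero entries.
- For (iii), take $\Theta$ diagonal with coprime entries of degree $p$. For almost every $J$, entry $(i,i)$ of $\Gamma$ has degree $p+1$ and is coprime to the other entries in its row.

Now mark an equivalent model with tildes. Put
$$V=\tilde\Gamma\operatorname{adj}\Gamma,\qquad \delta=\det\Gamma,\qquad \nu=n(p+1).$$
Both $V$ and $\delta$ have degree at most $\nu$, and $\det V\not\equiv0$. Let $E_i\subset\mathcal C$ be the column space of $P_iA_i$, and let $\mathcal P_i=\operatorname{span}(e_i)+E_i$.

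**Lemma 2** *Suppose that all $q_i\ge1$. Generically, every equivalent model with at most $p$ lags that satisfies Assumption 1 has the following property. If $V_{ji}\not\equiv0$, then for all real $z$,*
$$V(z)\mathcal P_i\subset\operatorname{span}(e_j)+\tilde{\mathcal C}. \tag{A.3}$$

*Proof.* Let $\gamma_i(z)=\sum_{h\ge1}\operatorname{Cov}(x_{i,t+h},x_{it})z^h$. Consider the series $1$, the series $\gamma_i$, and all columns of all the $A_i$. We claim that, generically, they satisfy no nontrivial linear relation with polynomial coefficients of degree at most $2\nu+1$.

This is linear independence of finitely many sequences, which a finite minor can certify. By A.1, one example suffices.

Let the first column of each $A_i$ be a sum of two monomials, and let the other columns be monomials. Choose as exponents distinct powers of three, each multiplied by $2\nu+2$. Then $\gamma_i$ is a monomial whose exponent is the difference of the two exponents in the first column. These differences are distinct from each other and from the original exponents. The shifts of all the series by $0,\dots,2\nu+1$ therefore have disjoint supports. This proves the claim.

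Let $S_+$ be the part of $S$ with positive powers of $z$. By (A.1), its $i$th row is

$$\gamma_i(z)e_i'-z\sum_{a\in A_i}a(z)(P_ia)'. \tag{A.4}$$

Since $\delta(L)\tilde w_t=V(L)w_t$, we have $\delta(z)\delta(1/z)\tilde S=V(z)SV(1/z)'$. Consider
$$\delta(z)\delta(1/z)\tilde S_+-V(z)S_+V(1/z)'.$$
It contains no powers below $-\nu$. It also equals minus the same expression formed from the nonpositive parts, so it contains no powers above $\nu$.

Take a constant vector $v$ orthogonal to $e_j$ and $\tilde{\mathcal C}$. Formula (A.4) for the alternative model gives $e_j'\tilde S_+v=0$. Therefore

$$z^\nu\sum_iV_{ji}(z)\Big[\gamma_i(z)\,v'V(1/z)e_i-z\sum_{a\in A_i}a(z)\,v'V(1/z)P_ia\Big]$$

is a polynomial of degree at most $2\nu$. By the claim, the coefficient of each $\gamma_i$ and each $a$ vanishes. If $V_{ji}\not\equiv0$, then $v'V(z)$ annihilates $\mathcal P_i$, which gives (A.3). $\square$

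By Assumption 2(ii), $P_i$ maps the sequences supported on the first $r$ horizons onto $\mathcal C$. Generically, then, $\dim E_i=\min(q_i,r)$ and any $r$ of the spaces $E_i$ span $\mathcal C$. Fix a structure that has these properties and that of Lemma 2.

Choose a real $z_0$ at which $V$ is nonsingular and no nonzero entry of $V$ vanishes. Put $\mathcal C'=V(z_0)^{-1}\tilde{\mathcal C}$, so that $\dim\mathcal C'\le r$. Each column of $V$ has a nonzero entry. By (A.3), the image of each $\mathcal P_i$ in $\mathbb R^n/\mathcal C'$ has dimension at most one.

*Step 1: $\mathcal C'=\mathcal C$.* Let $t=r-\dim(\mathcal C\cap\mathcal C')$. Some $E_i$ has dimension $\bar q$, and it meets $\mathcal C'$ in dimension at least $\bar q-1$. By (7),
$$t\le r-\bar q+1\le n-r-1.$$

The space $(\mathcal C+\mathcal C')/\mathcal C$ has dimension at most $t$. By Assumption 2(i), at most $t$ coordinate vectors lie in $\mathcal C+\mathcal C'$.

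If $E_i\not\subset\mathcal C'$, the image of $E_i$ spans that of $\mathcal P_i$, and so $e_i\in\mathcal C+\mathcal C'$. At least $n-t>r$ of the spaces $E_i$ therefore lie in $\mathcal C'$. They span $\mathcal C$, which gives $\mathcal C'=\mathcal C$.

*Step 2: the equations agree.* Suppose that row $j$ of $V$ has nonzero entries in two columns $i$ and $i'$. By (A.3), $e_i$ and $e_{i'}$ are then dependent modulo $\mathcal C$. This contradicts Assumption 2(i), because (7) implies $n-r\ge2$.

The nonsingular matrix $V$ thus has exactly one nonzero entry in each row and column. Since $\tilde\Gamma=V\Gamma/\delta$, the rows of $\tilde\Gamma$ are rational multiples of distinct rows of $\Gamma$. By Assumption 2(iii), the multipliers have no poles and have degree zero. They are constants.

*Step 3: the information structures agree.* After normalization, both economies have the same coefficients. Since $e_i\notin\mathcal C$, we have $\operatorname{rank}(G_iA_i)=\dim E_i$. This equals $q_i$ if $q_i\le r$, and Theorem 2 applies. $\square$

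### A.6 Proof of Theorem 5

By (8), the response of $\xi$ to $a\in A_i$ is $(zI-\Lambda)^{-1}(Qe_ia(z)-\bar G_ia)$. The response of $y$ is therefore $Me_ia(z)-N\bar G_ia$.

Let $f=\operatorname{diag}(f_i)$ and $\Sigma=\sum_i\bar G_iK_i\bar G_i'$. Let $C(z)=\sum_hC_hz^h$, where row $i$ of $C_h$ is row $h$ of $K_i\bar G_i'$. Then

$$S_y=MfM^*-MCN^*-NC^*M^*+N\Sigma N^*,\qquad \Sigma=\sum_{h\ge0}\Lambda^hQC_h. \tag{A.5}$$

The contribution of fundamental $i$ depends only on $f_i$ and $K_i\bar G_i'$.

If $\operatorname{rank}(\bar G_iA_i)<q_i$, rotate the shocks so that a nonzero column $a$ has $\bar G_ia=0$. Then $\bar G_i(z^ka)=\Lambda^k\bar G_ia=0$. Delaying this column changes $K_i$ but preserves $f_i$ and $K_i\bar G_i'$. This proves (i).

*Case (a).* We have $bM=e_i'$ and $bN=0$. Hence, almost everywhere on the circle,
$$bS_yb^*=f_i,\qquad bS_y=f_ie_i'M^*-e_i'CN^*.$$
Since $N$ has rank $r$ almost everywhere, $f_i$ and $e_i'C$ are identified.

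*Case (b).* Let $\Delta f$, $\Delta C$, and $\Delta\Sigma$ be the differences between two equivalent structures. Multiplying (A.5) by $\Pi$ on both sides gives $\Pi\Phi\,\Delta f\,\Phi^*\Pi=0$. The injectivity condition in Assumption 3(b) holds almost everywhere by real analyticity, so $\Delta f=0$. It follows that

$$M\,\Delta C\,N^*+N\,\Delta C^*M^*=N\,\Delta\Sigma\,N^*. \tag{A.6}$$

Multiplying on the left by $\Pi$ gives $\Pi\Phi\,\Delta C=0$, because $N$ has rank $r$.

By the Smith form, $\Psi$ has a rational left inverse without poles in the closed disc. Hence $\Phi\,\Delta C=\Psi X$ for a matrix $X$ with entries in $H^2$. Consequently,

$$M\,\Delta C=N\Xi,\qquad \Xi=(zI-\Lambda)X+Q\,\Delta C.$$

Equation (A.6) becomes $\Xi+\Xi^*=\Delta\Sigma$. The entries of $\Xi$ lie in $H^2$, so comparing Fourier coefficients shows that $\Xi$ is constant.

Apply the map $Z\mapsto\sum_h\Lambda^hZ_h$ to the definition of $\Xi$. It annihilates $(zI-\Lambda)X$, so (A.5) gives $\Xi=\Delta\Sigma$. Since $\Delta\Sigma$ is symmetric, $2\Delta\Sigma=\Delta\Sigma$. Thus $\Xi=0$ and $M\,\Delta C=0$. As $M$ has rank $n$ almost everywhere, $\Delta C=0$.

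In either case, the matrix
$$\bar K_i=K_i\bar G_i'(\bar G_iK_i\bar G_i')^+\bar G_iK_i$$
is identified, and so is $\operatorname{tr}K_i=\operatorname{Var}(x_{it})$. As in A.2, $K_i-\bar K_i$ is positive semidefinite, and it vanishes if $\operatorname{rank}(\bar G_iA_i)=q_i$. Its trace is then zero in every equivalent structure, so $K_i$ is identified. The converse is part (i). $\square$

### A.7 Proofs of Corollaries 2 and 3

In the New Keynesian model,

$$\Gamma(z)=\begin{pmatrix}z-1&-\tau&\tau z\\-\kappa z&z-\beta&0\\0&-\psi z&z\end{pmatrix},\qquad
J=\frac1{1+\tau\kappa\psi}\begin{pmatrix}1+\tau\kappa&\tau(1-\psi)&-\tau(1+\tau\kappa)\\\beta\kappa&\beta&-\beta\kappa\tau\\0&0&0\end{pmatrix},$$

and $\Theta=B_0$. The upper left $2\times2$ block of $J$ has determinant $\beta/(1+\tau\kappa\psi)$ and trace $(1+\beta+\tau\kappa)/(1+\tau\kappa\psi)$. Its eigenvalues are nonzero, and they lie in the open disc because $\psi>1$.

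Both $e_1$ and $e_2$ are cyclic vectors for this block, and $Je_3=-\tau Je_1$. Formula (5) gives $(d_1,d_2,d_3)=(1,1,2)$. Also $\mu_2(0)\ne0$ and $(\Gamma^{-1})_{22}\not\equiv0$, so Theorems 2 and 3 give the statement about markup news.

For the coefficients, apply Lemma 2 with $\tilde{\mathcal C}=\operatorname{span}(e_1,e_2)$. If $q_3\ge2$, then generically $\mathcal P_3=\mathbb R^3$, and (A.3) forces $V_{13}=V_{23}=0$. The upper left block of $V$ is then nonsingular, and (A.3) gives $V_{31}=V_{32}=0$.

Now compare the rows of $\tilde\Gamma=V\Gamma/\delta$:

- The third rows are proportional, so $\tilde\psi=\psi$.
- The second row of $\tilde\Gamma$ combines the first two rows of $\Gamma$ and has last entry zero. It is therefore proportional to the second row of $\Gamma$, which gives $(\tilde\beta,\tilde\kappa)=(\beta,\kappa)$.
- The last entry of the first row shows that it puts weight $\tilde\tau/\tau$ on the first row of $\Gamma$. Its middle entry then shows that it puts weight zero on the second row. Its first entry gives $\tilde\tau=\tau$.

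Theorem 2 now identifies $K_3$ generically when $q_3=2$. $\square$

For Corollary 3, necessity is Theorem 2(ii). For sufficiency, suppose that a nonzero combination $a=\sum_kc_kz^{h_k}/(1-\rho z)$ is hidden. By Lemma 1, $za-c\in\mu_iH^2$ for some constant $c$. Thus $\mu_i$ divides the nonzero polynomial

$$-c+(c\rho+c_1)z+\sum_{k\ge2}c_kz^{h_k+1}.$$

If $\mu_i(0)\ne0$, this polynomial has at least $d_i+1$ positive roots, counted with multiplicity, and at most $q+1$ terms. If $\mu_i(0)=0$, then $c=0$, and it has at least $d_i$ positive roots and at most $q$ terms.

In both cases, Descartes' rule of signs gives $q>d_i$. Hence no nonzero combination is hidden when $q\le d_i$, and Theorem 2 applies. $\square$
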